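# Connectivity-Constrained Realization with Bounded Weights: Exact Thresholds and Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connectivity pattern (support) can realize nearly all transfer functions, or even all of them, and still need arbitrarily large weights to do so. We first determine how many connections it takes to prevent this. Consider stable controllers of McMillan degree $n$ with $m$ inputs and $q$ outputs, realized with $n$ states and complex weights, and let $\mu=\min(m,q,n)$. With input and output connections left free, $n$ recurrent connections realize nearly all controllers and $2n-1$ realize all of them. Keeping the weights bounded on compact sets of controllers takes exactly $(\mu+1)n-\mu(\mu+1)/2$, even if the support may depend on the controller. If every given realization must be moved onto a support by a uniformly well-conditioned similarity, the least total number of connections is $n(n+1)/2+n(m+q)$, the same as for unitary similarities. We then study the cost of staying below the first threshold. When $\mu$ is a proper divisor of $n$, fewer than $n+\mu n/2$ recurrent connections force a worst-case noise gain of order at least $\delta^{-(1-\mu/n)}$ at accuracy $\delta$. A diagonal state matrix already achieves every exponent above $1-1/n$.

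## I. Introduction

Du and Li [1], [2] ask which linear controllers can be implemented on a network whose connections are fixed in advance, as they are in a neural circuit. They show that each support realizes either nearly all controllers or very few, and give a test to tell the two cases apart. These results place no limit on the weights. A physical circuit, however, has bounded weights, bounded signals and internal noise. Thus, in this paper, we ask how far their guarantee can be made quantitative.

It is well known that particular sparse forms can be fragile. Companion forms can have large roundoff noise, which motivated minimum-noise realizations [3], [4]. The transformation to Jordan form can be arbitrarily ill-conditioned [5]. For the diagonal form, Davies [6] studied the trade-off between accuracy and conditioning. Banks, Kulkarni, Mukherjee and Srivastava [7] proved his conjecture: a perturbation of size $\delta$ brings the eigenvector condition number down to $O(1/\delta)$. These works leave open whether some other sparse support avoids the problem.

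The lower bounds that we know for arbitrary supports restrict the change of coordinates. For unitary transformations, a dimension count shows that at most $n(n-1)/2$ zeros can be prescribed in a general matrix [8]. For transformations that depend smoothly on the matrix, Arnold [9] found the least number of parameters in a local normal form by a tangent space computation. His is the closest predecessor of our first theorem. Neither argument applies to transformations that are merely bounded, since these form a set of full dimension and may be chosen discontinuously. We treat this case by counting independent orders of magnitude, which bounded transformations preserve.

*Contributions:*

1. We find the exact number of recurrent connections needed to realize controllers with bounded complex weights (Theorem 1). It grows with the number of inputs and outputs, although the number needed for realizability does not.
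2. We find the exact total number of connections needed to transform every given realization with bounded condition number (Theorem 2). It is quadratic in $n$ even for one input and one output.
3. Under a divisibility condition, we prove lower bounds on the noise gain of approximate realizations on all sufficiently sparse supports (Theorem 3). Supports with a few hubs give upper bounds (Theorem 4). For a range of exponents, the two determine the number of connections needed within a factor of four (Corollary 3).

Section II states the problems, and Section III relates them to similarity transformations. Section IV proves the exact thresholds, and Section V bounds the noise gain. Examples are in Section VI and open questions in Section VII.

**Notation:** Calligraphic $\mathcal A,\mathcal B,\mathcal C$ are supports, and bold letters are transfer function matrices. We write $e_i$ for unit vectors, $\|\cdot\|$ for the spectral norm, $M^+$ for the pseudoinverse, and $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Constants may depend on $n,m,q$ and on the family of controllers under discussion. Dimensions are complex dimensions. We use Chevalley's theorem and the fiber dimension theorem for constructible sets [10].

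## II. Problem setup

Consider controllers
$$\dot z=Az+By,\qquad u=Cz,$$
with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $C\in\mathbb C^{q\times n}$. We write
$$\Sigma=(A,B,C),\qquad \mathbf K_\Sigma=C(sI-A)^{-1}B,\qquad T\cdot\Sigma=(TAT^{-1},TB,CT^{-1}),$$
and $\|\Sigma\|=\max(\|A\|,\|B\|,\|C\|)$. Throughout, $\mu=\min(m,q,n)$.

Let $\mathbb K_n$ be the set of stable, strictly proper controllers of McMillan degree $n$, with the $H_\infty$ distance. As in [1], all realizations have $n$ states. The genericity analysis in [1] uses a modal family with full-rank residues, whereas we allow all of $\mathbb K_n$.

**Definition 1.** A *support* $\mathcal S=(\mathcal A,\mathcal B,\mathcal C)$ specifies which entries of $A,B,C$ may be nonzero. These entries are its *connections*. Those in $A$, including diagonal entries, are *recurrent connections*. The connections of a system are its nonzero entries.

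Suppose $\mathcal B$ and $\mathcal C$ are full. A diagonal $\mathcal A$ then realizes every controller with $n$ distinct poles, and a bidiagonal $\mathcal A$ realizes every controller through its Jordan form. We ask for more.

**Definition 2.** A support $\mathcal S$ is *boundedly realizing* if, for every compact $\mathcal X\subset\mathbb K_n$, there is a constant $W$ such that each $\mathbf K\in\mathcal X$ has a realization on $\mathcal S$ with $\|\Sigma\|\le W$.

Compactness keeps the controllers away from instability and from pole-zero cancellation.

**Problem 1.** Find the least number of recurrent connections in a boundedly realizing support.

The method of [1] starts from a given realization and searches for a similarity. If the given states have a meaning, as state estimates do, the condition number measures how reliably they can be read from the network.

**Problem 2.** Find the least total number of connections in a support that can be reached from every stable minimal $\Sigma$ with uniformly bounded $\operatorname{cond}(T)$.

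For supports that are too sparse, we measure the cost with the controllability and observability Gramians $P$ and $Q$.

**Definition 3.** The *noise gain* of a stable system is $\Gamma(\Sigma)=(\|P\|\|Q\|)^{1/2}$. Let
$$\Gamma(\mathcal X,k,\delta)=\sup_{\mathbf K\in\mathcal X}\ \inf_\Sigma\ \Gamma(\Sigma),$$
where the infimum is over stable $n$-state systems with at most $k$ recurrent connections and $\|\mathbf K_\Sigma-\mathbf K\|_\infty\le\delta$. The *noise exponent* $\gamma(k)$ is the infimum of all $\gamma\ge0$ such that $\Gamma(\mathcal X,k,\delta)=O(\delta^{-\gamma})$ as $\delta\to0$, for every compact $\mathcal X$. An empty infimum is $\infty$.

The first factor of $\Gamma$ is the largest state produced by an input of unit energy. The second is the largest $L_2$ output produced by a unit disturbance of the state.

**Remark:** The classical measure $\sum_iP_{ii}Q_{ii}$ of [3] gives the same exponents for its square root. It is at most $n\Gamma^2$. It is also invariant under diagonal scaling, which preserves supports, and it is at least $\Gamma^2/n$ once all $P_{ii}=1$.

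**Problem 3.** Estimate $\gamma(k)$.

## III. Equivalence of bounded weights to well-conditioned transformations

We first translate statements about controllers into statements about similarities.

**Lemma 1.** Let $\Sigma_\nu\to\Sigma_0$, where $\Sigma_0$ is stable and minimal. Let $\Sigma'_\nu$ be stable $n$-state systems with
$$\|\mathbf K_{\Sigma'_\nu}-\mathbf K_{\Sigma_\nu}\|_\infty\le\delta_\nu\to0,$$
where $\delta_\nu=0$ is allowed. For large $\nu$ there are invertible $T_\nu$ such that:

1. $T_\nu\cdot\Sigma'_\nu=\Sigma_\nu+O(\delta_\nu)$.
2. $\Gamma(\Sigma'_\nu)\asymp\operatorname{cond}(T_\nu)$.
3. If $\|\Sigma'_\nu\|$ is bounded, so are $T_\nu$ and $T_\nu^{-1}$.

If the systems are real, so is $T_\nu$.

*Proof.* We drop the index $\nu$. Put $\Phi=(I-A)^{-1}$ and
$$\mathsf O=\begin{bmatrix}C\\ \vdots\\ C\Phi^{n-1}\end{bmatrix},\qquad \mathsf R=\begin{bmatrix}\Phi B&\cdots&\Phi^nB\end{bmatrix},$$
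and define primed versions for $\Sigma'$. Since $\Sigma_0$ is minimal, $\mathsf O$ and $\mathsf R$ have rank $n$ and bounded pseudoinverses for large $\nu$.

We have $\mathbf K_\Sigma=\sum_{i\ge0}(1-s)^iC\Phi^{i+1}B$ near $s=1$. By Cauchy's estimates, each of $\mathsf O\mathsf R$, $\mathsf O\Phi\mathsf R$, $\mathsf O\Phi B$ and $C\mathsf R$ differs from its primed version by $O(\delta)$.

Set $T=\mathsf O^+\mathsf O'$ and $\tilde T=\mathsf R'\mathsf R^+$. Then $T\tilde T=I+O(\delta)$, so $T^{-1}=\tilde T(I+O(\delta))$. It follows that
$$T\Phi'T^{-1}=\Phi+O(\delta),\quad T\Phi'B'=\Phi B+O(\delta),\quad C'T^{-1}=C+O(\delta).$$
As $\Phi^{-1}$ is bounded, this gives 1).

The Gramians $\hat P,\hat Q$ of $T\cdot\Sigma'$ converge to the positive definite Gramians of $\Sigma_0$. Those of $\Sigma'$ are $T^{-1}\hat PT^{-*}$ and $T^*\hat QT$, which gives 2).

For 3), stability implies $|\det(I-A')|\ge1$. So if $\Sigma'$ is bounded, then so are $\Phi'$, $T$ and $\tilde T$. ∎

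**Corollary 1.** If $\mathbf K_\nu\to\mathbf K_0$ in $\mathbb K_n$ and $\Sigma_0$ realizes $\mathbf K_0$, then the $\mathbf K_\nu$ have realizations converging to $\Sigma_0$. Every compact $\mathcal X\subset\mathbb K_n$ is realized by members of a compact set of stable minimal systems.

*Proof.* Take $\Sigma_\nu=\Sigma_0$ in Lemma 1. It follows that a small closed ball around $\Sigma_0$ realizes a neighborhood of $\mathbf K_0$. Finitely many such neighborhoods cover $\mathcal X$. ∎

In particular, the full support is boundedly realizing. Any growth of the weights on $\mathcal X$ is caused by the connectivity constraint.

## IV. Boundedly realizing supports

Our first main result solves Problem 1. Define
$$k_*=(\mu+1)n-\frac{\mu(\mu+1)}2=\sum_{d=0}^{\mu}(n-d).$$

**Theorem 1.**

1. Let $\mathcal B$ and $\mathcal C$ be full, and let $\mathcal A_{ij}=1$ exactly when $0\le i-j\le\mu$. This support has $k_*$ recurrent connections and is boundedly realizing.
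2. There is a continuous family of real controllers $\mathbf K_\varepsilon\in\mathbb K_n$, $0\le\varepsilon\le\varepsilon_0$, with the following property. The infimum of $\|\Sigma\|$ over all realizations of $\mathbf K_\varepsilon$ with fewer than $k_*$ recurrent connections tends to infinity as $\varepsilon\to0^+$.

In 2), the support may change with $\varepsilon$, and $B$ and $C$ may be dense and complex.

### A. Sufficiency

We use Rosenbrock's control structure theorem.

**Proposition 1** ([11], Chapter 5). Let $(F,G)$ be a controllable pair of order $i$ with controllability indices $k_1\ge\dots\ge k_\mu\ge1$. Let $\varphi_1,\dots,\varphi_\mu$ be monic polynomials with $\varphi_{l+1}\mid\varphi_l$ and total degree $i$. Some $F+GH$ has these invariant polynomials if and only if $\sum_{l\le r}\deg\varphi_l\ge\sum_{l\le r}k_l$ for every $r$.

For $M\in\mathbb C^{i\times i}$ and $V\in\mathbb C^{i\times\mu}$, let $Z(M,V)$ consist of the first $i$ columns of $[V\ \ MV\ \ M^2V\ \cdots]$.

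**Lemma 2.** If every eigenvalue of $M$ has geometric multiplicity at most $\mu$, then $\det Z(M,V)$ is a nonzero polynomial in $V$.

*Proof.* This is clear if $i\le\mu$. Otherwise let $G=[e_1\cdots e_\mu]$ and $Fe_l=e_{l+\mu}$, where $e_l=0$ for $l>i$. The controllability indices of $(F,G)$ differ by at most one. They are therefore dominated by every nonincreasing list of $\mu$ nonnegative integers with sum $i$.

The matrix $M$ has at most $\mu$ nonconstant invariant polynomials. By Proposition 1, it is similar to some $F+GH$. Since $(F+GH)e_l\in e_{l+\mu}+\operatorname{span}(e_1,\dots,e_\mu)$, the matrix $Z(F+GH,G)$ is unit upper triangular. ∎

*Proof of Theorem 1, part 1).* If the claim fails, there is a convergent sequence in $\mathbb K_n$ along which the least weights on this support tend to infinity. It suffices to find bounded realizations on the support along a subsequence.

By Corollary 1, the sequence has realizations $\Sigma_\nu$ converging to a minimal $\Sigma_0$. Apply Schur's theorem and pass to a subsequence on which the unitary factors converge. We may then assume that all $A_\nu$ and $A_0$ are lower triangular.

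By minimality and the PBH test, the eigenvalues of $A_0$ have geometric multiplicity at most $\mu$. The same holds for each leading $i\times i$ submatrix $A_0^{(i)}$, because its left eigenvectors extend by zeros to left eigenvectors of $A_0$.

The leading $i\times i$ submatrix of $Z(A_0,V)$ is $Z(A_0^{(i)},V^{(i)})$, where $V^{(i)}$ consists of the first $i$ rows of $V$. By Lemma 2, we can fix $V$ so that all these submatrices are invertible. For large $\nu$, the matrix $Z_\nu=Z(A_\nu,V)$ then has an LU factorization $L_\nu U_\nu$ whose factors converge to invertible limits. Now
$$L_\nu^{-1}A_\nu L_\nu=U_\nu\,(Z_\nu^{-1}A_\nu Z_\nu)\,U_\nu^{-1}.$$
The left side is lower triangular. The middle factor on the right sends $e_l$ to $e_{l+\mu}$ for $l\le n-\mu$, so it vanishes below its $\mu$-th subdiagonal. Multiplication by upper triangular matrices preserves this property. Hence the bounded systems $L_\nu^{-1}\cdot\Sigma_\nu$ lie on the support. ∎

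**Remark:** For real controllers, omit the Schur step, choose a real $V$ with $Z(A_0,V)$ invertible, and use $Z_\nu^{-1}\cdot\Sigma_\nu$. This gives bounded real weights on a block companion support with $(\mu+1)n-\mu$ recurrent connections. The real threshold thus lies between $k_*$ and $k_*+\mu(\mu-1)/2$.

### B. Necessity

We need two lemmas. The first is the elementary principle behind Bergman's logarithmic limit sets [12].

**Lemma 3.** Let $\theta_1,\dots,\theta_d\in\mathbb R$ be linearly independent over $\mathbb Q$. Let $\varepsilon_\nu\to0^+$, and let $y^{(\nu)}\in\mathbb C^d$ satisfy $|y_l^{(\nu)}|\asymp\varepsilon_\nu^{\theta_l}$ for each $l$. Then every nonzero polynomial $f$ satisfies $f(y^{(\nu)})\ne0$ for large $\nu$. Consequently, a constructible set containing the sequence has dimension $d$.

*Proof.* The monomial $y^\alpha$ has order $\varepsilon_\nu^{\alpha\cdot\theta}$, and these exponents are distinct. The term of $f$ with the smallest exponent eventually dominates the sum of the others. ∎

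**Lemma 4.** Let $\mathcal L$ be an affine space of systems and $\Pi$ a permutation matrix. Consider all systems $(\Pi L)^{-1}\cdot\Sigma'$, with $\Sigma'\in\mathcal L$ and $L$ unit lower triangular, whose state matrix is upper triangular with distinct diagonal entries. They form a constructible set of dimension at most $\dim\mathcal L$. The same holds for state matrices alone.

*Proof.* The admissible pairs $(\Sigma',L)$ form a constructible set. For each such pair, the leading columns of $\Pi L$ span a complete invariant flag of $A'$. As $A'$ has distinct eigenvalues, it has only $n!$ such flags. A unit lower triangular matrix is determined by the flag of its leading columns. The projection to $\mathcal L$ therefore has finite fibers, so the set of pairs and its image have dimension at most $\dim\mathcal L$. ∎

*Proof of Theorem 1, part 2).* Let
$$\mathcal I=\{(i,j):0\le j-i<\mu\},\qquad |\mathcal I|=k_*-(n-\mu).$$
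Choose positive numbers $\theta_{ij}$ for $(i,j)\in\mathcal I$, linearly independent over $\mathbb Q$, such that
$$\theta_{ij}<\theta_{ab}\quad\text{whenever}\quad j-i>b-a.\tag{1}$$
Put $N=\sum_{i=1}^{n-\mu}e_ie_{i+\mu}^\top$ and
$$A_\varepsilon=-I+N+\sum_{(i,j)\in\mathcal I}\varepsilon^{\theta_{ij}}e_ie_j^\top .$$
Let the nonzero columns of $B$ be $e_{n-\mu+1},\dots,e_n$, and let the nonzero rows of $C$ be $e_1^\top,\dots,e_\mu^\top$. At $\varepsilon=0$, this system consists of $\mu$ separate cascades of the filter $1/(s+1)$. It is stable and minimal, and it remains so for small $\varepsilon$. Let $\mathbf K_\varepsilon$ be its transfer function.

Suppose that, along a sequence $\varepsilon\to0^+$, there are bounded realizations with fewer than $k_*$ recurrent connections. By Lemma 1, their state matrices are $A'=XA_\varepsilon X^{-1}$ with $X$ and $X^{-1}$ bounded. Pass to a subsequence on which the support is fixed and $X$ converges.

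We first remove $n-\mu$ parameters by scaling. The limit $A'_0$ is similar to $-I+N$, whose eigenvectors span a space of dimension $\mu$. Each connected component of the undirected graph of $A'_0$ contributes an independent eigenvector. The graph therefore has at most $\mu$ components, so it contains a forest with $n-\mu$ edges.

For each forest edge, choose a corresponding nonzero entry of $A'_0$. Working outward from the root of each tree, rescale the states so that these entries of $A'$ equal $1$. The scale factors converge to nonzero limits, so $X$ still converges to an invertible matrix. All the $A'$ now lie in one affine space $\mathcal L$ with
$$\dim\mathcal L<k_*-(n-\mu)=|\mathcal I|.\tag{2}$$

Choose a permutation $\Pi$ for which $\Pi^{-1}\lim X$ has an LU factorization. Eventually $X=\Pi LU$, where $L$ is unit lower triangular and the upper triangular $U$ converges to an invertible matrix. Then
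$$Y:=(\Pi L)^{-1}A'(\Pi L)+I=U(A_\varepsilon+I)U^{-1}$$
is upper triangular with distinct diagonal entries. For $(i,j)\in\mathcal I$, condition (1) gives
$$Y_{ij}=\sum_{i\le a\le b\le j}U_{ia}\,\varepsilon^{\theta_{ab}}\,(U^{-1})_{bj}=\Big(\frac{U_{ii}}{U_{jj}}+o(1)\Big)\varepsilon^{\theta_{ij}}.\tag{3}$$

By Lemma 4, the vectors $(Y_{ij})_{(i,j)\in\mathcal I}$ lie in a constructible set of dimension at most $\dim\mathcal L$. By Lemma 3 and (3), that set has dimension $|\m\mathcal I|$. This contradicts (2). ∎

Discarding an exceptional variety of controllers, as in [1], does not remove the obstruction.

**Corollary 2.** For every $W$, each neighborhood of $\mathbf K_0$ contains a nonempty open set of controllers that have no realization with $\|\Sigma\|\le W$ and fewer than $k_*$ recurrent connections.

*Proof.* The systems satisfying these two bounds form a compact set. Taking limits shows that the controllers they realize form a closed subset of $\mathbb K_n$. Its complement contains $\mathbf K_\varepsilon$ for all small $\varepsilon>0$. ∎

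### C. Starting from a given realization

The same lemmas solve Problem 2. Here all connections are counted.

**Theorem 2.** Let $k_{\rm tot}=n(n+1)/2+n(m+q)$.

1. One support with $k_{\rm tot}$ connections can be reached from every system by a unitary similarity, which can be chosen real for real systems.
2. For every $\kappa\ge1$, there is a real, stable, minimal $\Sigma$ with $\|\Sigma\|\le2$ such that $T\cdot\Sigma$ has at least $k_{\rm tot}$ connections whenever $\operatorname{cond}(T)\le\kappa$.

*Proof.* Part 1) is the usual controller Hessenberg form. Rotate the first column of $B$ onto $e_1$. Then reduce $A$ to upper Hessenberg form by reflections that fix $e_1$. This leaves $n(n+1)/2+n-1$ entries in $A$, $1+n(m-1)$ in $B$, and $nq$ in $C$.

For 2), define $\Sigma_\varepsilon$ by
$$A=-I+\sum_{i\le j}\varepsilon^{\theta_{ij}}e_ie_j^\top,\qquad B_{il}=\varepsilon^{\beta_{il}},\qquad C_{lj}=\varepsilon^{\chi_{lj}}.$$
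Choose the $k_{\rm tot}$ exponents positive and linearly independent over $\mathbb Q$. Require (1), and let $\beta_{il}$ increase with $i$ and $\chi_{lj}$ decrease with $j$.

For small $\varepsilon$, the system is stable and has norm at most $2$. Consider the controllability determinant for the first input and the observability determinant for the first output. Both are nonzero polynomials in the $k_{\rm tot}$ powers of $\varepsilon$, regarded as free variables, as one sees by taking $A$ diagonal. By Lemma 3, $\Sigma_\varepsilon$ is minimal for small $\varepsilon>0$.

Suppose that $X\cdot\Sigma_\varepsilon$ has fewer than $k_{\rm tot}$ connections, with $\operatorname{cond}(X)\le\kappa$, along a sequence $\varepsilon\to0^+$. Normalize $\|X\|=1$. As before, pass to a subsequence with a fixed support and a convergent factorization $X=\Pi LU$. Equation (3) now holds for all $i\le j$, and
$$(UB)_{il}=(U_{ii}+o(1))\,\varepsilon^{\beta_{il}},\qquad (CU^{-1})_{lj}=(U_{jj}^{-1}+o(1))\,\varepsilon^{\chi_{lj}}.$$
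By Lemma 3, the systems $U\cdot\Sigma_\varepsilon$ lie in no constructible set of dimension less than $k_{\rm tot}$. This contradicts Lemma 4, applied to the space of systems on the fixed support. ∎

Unlike the family in Theorem 1, these systems approach a non-minimal one. Theorem 2 concerns the given coordinates, while Theorem 1 concerns the transfer function alone.

## V. Noise gain of sparser supports

We now turn to Problem 3. By Theorem 1 and Lemma 1, $\gamma(k)=0$ for $k\ge k_*$.

### A. A lower bound for all supports

**Theorem 3.** Let $n=\ell w$ with integers $\ell\ge2$ and $1\le w\le\mu$. Let $c\in\{1,\dots,\ell-1\}$, and suppose that
$$k<n+wn-\frac{(c+1)w^2}{2}.\tag{4}$$
There are a constant $b>0$ and a continuous family of real controllers $\mathbf K_\eta\in\mathbb K_n$, $0\le\eta\le b$, with the following property. For $\eta>0$, every stable $n$-state system $\Sigma'$ with at most $k$ recurrent connections satisfies
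$$\|\mathbf K_{\Sigma'}-\mathbf K_\eta\|_\infty\le b\eta^\ell\quad\Longrightarrow\quad\Gamma(\Sigma')\ge b\eta^{-c}.$$
In particular, $\gamma(k)\ge c/\ell$.

The transformations to be excluded are now unbounded, so they need not preserve orders of magnitude. We show that a transformation with condition number $o(\eta^{-c})$ must still place a coordinate subspace between two Krylov subspaces, in the limit. A sparse support has too few parameters to do this for a general controller.

Let $\operatorname{Gr}(g,n)$ be the Grassmannian of $g$-dimensional subspaces of $\mathbb C^n$. Define
$$\mathcal U=\{(M,F)\in\mathbb C^{n\times n}\times\operatorname{Gr}(w,n):F\oplus MF\oplus\dots\oplus M^{\ell-1}F=\mathbb C^n\}.$$
This is a nonempty Zariski open set of dimension $n^2+w(n-w)$. For $(M,F)\in\mathcal U$, write $F_p=F+MF+\dots+M^{p-1}F$, with $F_0=0$.

**Lemma 5.** Fix a matrix $M$ and a subspace $G$. The set of $F$ with $(M,F)\in\mathcal U$ and $F\subseteq G\subseteq F_c$ has dimension at most $(c-1)w^2/2$.

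*Proof.* Assume the set is nonempty, and let $g=\dim G$. Since $F\subseteq G$, the set has dimension at most $w(g-w)$.

For a second bound, put $r=\ell-1-c$ and $G'=G+MG+\dots+M^rG$. This subspace does not depend on $F$. For each $F$ in the set,
$$F_r\oplus M^rG\subseteq G'\subseteq F_{\ell-1}.$$
The sum is direct and $M^r$ is injective on $F_c$, both by the definition of $\mathcal U$. Thus $\dim G'\ge rw+g$. The subspaces of codimension $w$ that contain $G'$ form a Grassmannian of dimension
$$w(n-w-\dim G')\le w(cw-g).$$

The map $F\mapsto F_{\ell-1}$ into this Grassmannian is injective, because
$$F=\{v:M^iv\in F_{\ell-1}\text{ for }0\le i\le\ell-2\}.$$
Indeed, write $v=\sum_{p<\ell}M^pf_p$ with $f_p\in F$. If the last nonzero term has index $p\ge1$, then $M^{\ell-1-p}v\notin F_{\ell-1}$.

The dimension is therefore at most both $w(g-w)$ and $w(cw-g)$, and hence at most their average. ∎

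Next we describe the pairs that sparse matrices can produce in the limit. Fix a support $\mathcal A$ with at most $k$ entries and a set $J$ of $g$ state indices. Let $X_J$ denote the span of the columns of $X$ indexed by $J$. Consider the map
$$(S,X,\eta)\longmapsto\big(\eta^{-1}X(S+I)X^{-1},\ X_J,\ \eta\big),\tag{5}$$
where $S$ is supported on $\mathcal A$, $X$ is invertible, and $\eta\ne0$. Let $\mathcal Z(\mathcal A,J)$ consist of the pairs $(M,G)$ for which $(M,G,0)$ lies in the Zariski closure of the image.

**Lemma 6.** The set $\mathcal Z(\mathcal A,J)$ is invariant under change of basis and has dimension at most $k+n^2-n$.

*Proof.* Invariance follows by multiplying $X$ on the left. The domain of (5) is irreducible and has dimension at most $k+n^2+1$. Invertible diagonal matrices $\Delta$ act freely on each fiber by $(S,X)\mapsto(\Delta^{-1}S\Delta,X\Delta)$. The closure of the image is therefore irreducible of dimension at most $k+n^2+1-n$. Its intersection with $\eta=0$ is a proper closed subset. ∎

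With these two lemmas we can construct the controllers.

*Proof of Theorem 3.* Call $(M,F)\in\mathcal U$ *exceptional* if $F\subseteq G\subseteq F_c$ for some $(M,G)$ in one of the finitely many sets $\mathcal Z(\mathcal A,J)$. By Lemmas 5 and 6 and by (4), the exceptional pairs form a constructible set of dimension at most
$$k+n^2-n+\frac{(c-1)w^2}{2}<n^2+w(n-w).$$
Real points are Zariski dense in $\mathcal U$, so we can fix a real pair that is not exceptional. After a real change of basis,
$$F=\operatorname{span}(e_1,\dots,e_w),\qquad Me_i=e_{i+w}\quad(i\le n-w).$$
In this basis, $F_c=\operatorname{span}(e_1,\dots,e_{cw})$. Define
$$D=\operatorname{diag}(I_w,\eta I_w,\dots,\eta^{\ell-1}I_w),\qquad A_\eta=-I+\eta D^{-1}MD.$$

The subdiagonal blocks of $A_\eta+I$ equal $I_w$. Its block $(p,\ell)$ is $\eta^{\ell-p+1}M_{p\ell}$, and all other blocks vanish. Thus $A_\eta$ extends continuously to $\eta=0$. Let the nonzero columns of $B$ be $e_1,\dots,e_w$, and let the nonzero rows of $C$ be $e_{n-w+1}^\top,\dots,e_n^\top$. The system $(A_0,B,C)$ is stable and minimal. Let $\mathbf K_\eta$ be the transfer function of $(A_\eta,B,C)$.

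If no constant $b$ works, there is a sequence $\eta\to0^+$ of systems with at most $k$ recurrent connections, error $o(\eta^\ell)$, and noise gain $o(\eta^{-c})$. Denote their state matrices by $S$. Lemma 1 gives
$$TST^{-1}=A_\eta+E,\qquad\|E\|=o(\eta^\ell),\qquad\operatorname{cond}(T)=o(\eta^{-c}).$$
Rescale $T$ so that $\|T^{-1}\|=1$, and put $X=DT$. Then:

- (a) $\eta^{-1}X(S+I)X^{-1}=M+\eta^{-1}DED^{-1}\to M$.
- (b) The last $n-cw$ rows of $X$ tend to zero, since their norms are at most $\eta^c\|T\|$.
- (c) For each $f\in F$, the vector $X^{-1}f=T^{-1}f$ is bounded.

QR factorization with column pivoting gives
$$X\Pi=\Omega\operatorname{diag}(r_1,\dots,r_n)\,U,\qquad r_1\ge\dots\ge r_n>0.$$
Here $\Omega$ is unitary, and $U$ is unit upper triangular with entries of modulus at most one. In particular, $U$ and $U^{-1}$ are bounded. Pass to a subsequence on which $\Pi$ and the support $\mathcal A$ of $S$ are fixed, $\Omega$ converges, and each $r_i$ converges in $[0,\infty]$.

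Let $g$ be the number of $r_i$ with nonzero limit, and let $G$ be the span of the first $g$ columns of $\lim\Omega$. The first $g$ columns of $\Omega$ and of $X\Pi$ have the same span. Hence $G=\lim X_J$ for a fixed set $J$, and (a) shows that $(M,G)\in\mathcal Z(\mathcal A,J)$.

For $i\le g$, we have $\Omega e_i=X\Pi U^{-1}e_i/r_i$. By (b), the last $n-cw$ entries of this vector tend to zero. Thus $G\subseteq F_c$.

For $f\in F$, we have $\Omega^*f=\operatorname{diag}(r_i)\,U\Pi^{-1}X^{-1}f$. By (c), its entries with index $i>g$ tend to zero. Thus $F\subseteq G$.

So $(M,F)$ is exceptional, a contradiction. ∎

### B. An upper bound from hub supports

The *$h$-hub support* has full $\mathcal B$ and $\mathcal C$, and $\mathcal A_{ij}=1$ exactly when $i=j$ or $\min(i,j)\le h$. It has $n+h(2n-h-1)$ recurrent connections. For $h=0$, the pattern $\mathcal A$ is diagonal. For $h=1$, it is the recurrent pattern of [1, Theorem 2].

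**Theorem 4.** Let $0\le h<n$ and $\gamma>1-(h+1)/n$, and let $\mathcal X\subset\mathbb K_n$ be compact. For small $\delta$, every $\mathbf K\in\mathcal X$ is within $\delta$ of a stable system on the $h$-hub support with complex weights and noise gain $O(\delta^{-\gamma})$.

The proof extends the random perturbation method of [7] by adding a large perturbation of rank $h$, which the hubs later absorb. We use the following fact.

**Proposition 2** ([7], Section 3). If $M\in\mathbb C^{n\times n}$ has distinct eigenvalues and $V$ is a matrix of its unit eigenvectors, then
$$\operatorname{cond}(V)^2\le\frac n\pi\liminf_{t\to0^+}t^{-2}\operatorname{area}\{z:\sigma_{\min}(M-zI)\le t\}.$$

*Proof of Theorem 4.* We may assume $\gamma<1$. Put $\beta=1-\gamma$, so that $0<\beta<(h+1)/n\le1$. Take a realization $(A,B,C)$ from the compact set in Corollary 1. All constants below are uniform over this set.

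Let $\Omega$ be a Haar unitary matrix. Independently, let $Y$ have independent entries, uniform on discs centered at zero. The radius is $1$ in the first $h$ rows and $\delta\le1$ in the others. Set $M=\Omega^*A\Omega+Y$. Almost surely, $M$ has distinct eigenvalues. For $t\le1$, the set in Proposition 2 lies in a fixed disc, to which we restrict $z$.

Let $\tau(z)$ be the smallest singular value of the last $n-h$ rows of $\Omega^*A\Omega-zI$. We first show that
$$\Pr\big(\sigma_{\min}(M-zI)\le t\mid\Omega\big)=O\Big(\frac{t^2}{\max(\delta,\tau(z))^2}\Big).\tag{6}$$

Write $R=(M-zI)^{-1}$. If all entries of $Y$ except $Y_{ab}$ are fixed, Cramer's rule shows that $R_{ba}$ is zero or has the form $1/(Y_{ab}+\text{constant})$. If $Y_{ab}$ has radius $\rho$, then
$$\Pr(|R_{ba}|\ge x)\le(\rho x)^{-2}.$$
A union bound proves (6) when $\tau<2n\delta$.

Suppose that $\tau\ge2n\delta$. Split $R=[R_1\ R_2]$ after column $h$, and split $M-zI$ into row blocks $W_1,W_2$ after row $h$. Then $\sigma_{\min}(W_2)\ge\tau/2$ and $R_2=(I-R_1W_1)W_2^+$. Hence $\|R\|=O((1+\|R_1\|)/\tau)$. The entries of $R_1$ correspond to radius $1$, so $\Pr(1+\|R_1\|\ge x)=O(x^{-2})$ for all $x>0$. This proves (6).

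Next we average over $\Omega$. Let $\sigma(z)$ be the $(n-h)$-th largest singular value of $A-zI$, and let $U_1$ contain its first $n-h$ left singular vectors. Let $\Omega_2$ contain the last $n-h$ columns of $\Omega$. Then
$$\tau\ge\sigma\cdot\sigma_{\min}(\Omega_2^*U_1)\ge\sigma\,|\det(\Omega_2^*U_1)|.$$

The matrix $H=\Omega_2^*U_1$ is distributed as a square corner of a Haar unitary matrix, and $\mathbb E|\det H|^{-2\beta}<\infty$. To see this, let $G$ be a standard complex Gaussian $n\times(n-h)$ matrix with top square block $G_1$. The two polar factors of $G$ are independent, so
$$\mathbb E|\det G_1|^{-2\beta}=\mathbb E|\det H|^{-2\beta}\;\mathbb E\det(G^*G)^{-\beta}.$$
The left side is finite for $\beta<1$, since $|\det G_1|^2$ is a product of independent gamma variables of shapes $1,\dots,n-h$. Therefore $\mathbb E\,\tau^{-2\beta}=O(\sigma^{-2\beta})$.

All singular values of $A-zI$ are bounded, so $|\det(A-zI)|=O(\sigma^{h+1})$. If $\lambda_i$ are the eigenvalues of $A$, the arithmetic-geometric mean inequality gives
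$$\sigma(z)^{-2\beta}=O\Big(\sum_{i=1}^n|z-\lambda_i|^{-2\beta n/(h+1)}\Big).$$
Since $2\beta n/(h+1)<2$, the right side has a uniformly bounded integral over the disc.

Now use $\max(\delta,\tau)^{-2}\le\delta^{-2\gamma}\tau^{-2\beta}$ in (6). Fubini's theorem, Fatou's lemma and Proposition 2 give $\mathbb E\operatorname{cond}(V)^2=O(\delta^{-2\gamma})$. Fix an outcome with $M=V\Lambda V^{-1}$, $\Lambda$ diagonal, and $\operatorname{cond}(V)=O(\delta^{-\gamma})$.

It remains to absorb the large perturbation. Write $Y=Y_1+Y_2$, where $Y_1$ retains the first $h$ rows, and put $\hat A=A+\Omega Y_2\Omega^*$. Then $\|\hat A-A\|\le n\delta$ and
$$(\Omega V)^{-1}\hat A(\Omega V)=\Lambda-V^{-1}Y_1V.$$
The range of the last term lies in a subspace of dimension $h$. In a basis matrix of this subspace, choose an $h\times h$ minor of largest modulus. After reordering the eigenvalues, Cramer's rule gives a basis $\left[\begin{smallmatrix}I\\W\end{smallmatrix}\right]$ with $|W_{ij}|\le1$.

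The matrix $L=\left[\begin{smallmatrix}I&0\\W&I\end{smallmatrix}\right]$ has bounded condition number. The matrix $L^{-1}\Lambda L$ is diagonal outside its first $h$ columns, and $L^{-1}V^{-1}Y_1VL$ vanishes outside its first $h$ rows. Hence $(\Omega VL)^{-1}\cdot(\hat A,B,C)$ lies on the hub support.

For small $\delta$, the system $(\hat A,B,C)$ is stable, has bounded Gramians, and has error $O(\delta)$. The similarity multiplies its noise gain by at most $\operatorname{cond}(VL)=O(\delta^{-\gamma})$. Rescaling $\delta$ by a constant finishes the proof. ∎

**Corollary 3.** Let $w\le\mu$ be a proper divisor of $n$.

1. If $n\le k<n+wn/2$, then $1-w/n\le\gamma(k)\le1-1/n$.
2. The least $k$ with $\gamma(k)<1-w/n$ satisfies $wn/2\le k-n\le2wn$.

*Proof.* For the lower bounds, take $c=\ell-1$ in Theorem 3. For the upper bounds, take $h=0$ and $h=w$ in Theorem 4. ∎

## VI. Examples

### A. A controller with three states

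Let $n=3$ and $m=q=2$, so that $k_*=6$. Consider
$$A_\varepsilon=-I+\begin{bmatrix}\varepsilon^{\sqrt3}&\varepsilon&1\\0&\varepsilon^{\sqrt5}&\varepsilon^{\sqrt2}\\0&0&\varepsilon^{\sqrt7}\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\0&1\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.$$
As $\varepsilon\to0$, the controller converges to $\operatorname{diag}\big((s+1)^{-2},(s+1)^{-1}\big)$. For $0<\varepsilon<1$ its poles are distinct, so three recurrent connections suffice to realize it. By the proof of Theorem 1, every choice of realizations with at most five has weights tending to infinity.

### B. A larger network

Let $n=100$ and $m=q=10$, so that $k_*=1045$. The table evaluates our bounds on $\gamma(k)$, the best exponent over all supports with $k$ recurrent connections.

| $k$ | A pattern of this size | Lower bound | Upper bound |
|---|---|---|---|
| 100 | diagonal | 0.99 | 0.99 |
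| 199 | bidiagonal | 0.98 | 0.99 |
| 298 | tridiagonal, or one hub | 0.96 | 0.98 |
| 599 | | 0.90 | 0.97 |
| 799 | | 0.50 | 0.96 |
| 1045 | band of Theorem 1 | 0 | 0 |

Thus 199 recurrent connections realize every controller, yet three times as many, placed in any way, barely improve the worst-case noise exponent.

## VII. Conclusions and future work

We determined the exact number of recurrent connections at which realizability can be strengthened to realizability with bounded complex weights. It exceeds the $2n-1$ connections of the Jordan form whenever $\mu\ge2$ and $n\ge3$. We also showed that, in the worst case, uniformly well-conditioned similarities create no more zeros than unitary ones, and we bounded the noise gain of sparser supports.

These are worst-case results for realizations with exactly $n$ states. They do not describe typical controllers, and we have not determined what additional states can save. The exact threshold for real weights remains open within the interval of length $\mu(\mu-1)/2$ given in Section IV. The bounds on $\gamma(k)$ also leave a gap, which is widest between $n+\mu n/2$ and $k_*$.
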